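\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Fluctuations of Push-type Data Dissemination in Fully Connected Networks for Every Fanout and Every Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a fully connected network of $n$ nodes, $k$ of which are infected with a piece of data. In each round every infected node sends the data to $c$ randomly selected peers. \c{C}a\u{g}lar and Sezer proved a diffusion limit for the number $S_l$ of nodes infected by the first $l$ selections, for fixed $c$, $k$ proportional to $n$ and $l=O(n)$. We remove all three restrictions. We couple $S$ with an explicit Gaussian process so that, at all times simultaneously, the error is at most $C\log(2+\var S_l)$ plus a random variable that is tight uniformly in $n,k,c$. The logarithmic order cannot be lowered in general. We also show that the sequence of infection counts at the ends of the rounds follows a linear recursion driven by independent Poisson variables, with expected maximal relative error $O(n^{-2/3})$ uniformly in $k$ and $c$. For a single source this has two consequences: 1) if $c$ is fixed, the count in a round where the infected proportion is bounded away from $0$ and $1$ is asymptotically normal on the scale $\sqrt{n\log n}$; 2) if $c\sim(tn)^{1/4}$, the count after four rounds fluctuates on the scale $\sqrt n$ and its limit law is not normal.
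\end{abstract}

\section{Introduction}
The \emph{push algorithm} spreads a piece of data through a network in discrete \emph{rounds}. Nodes that hold the data are \emph{infected} and the others are \emph{susceptible}. During a round, each node that was infected at its start makes one \emph{selection}: it picks $c$ distinct peers uniformly at random and transmits the data to them. The number $c$ is the \emph{fanout}. Our network is fully connected and has $n$ nodes, of which $k$ are infected initially.

\c{C}a\u{g}lar and Sezer \cite{CS} perform the selections one after another and study the number $S_l$ of nodes newly infected by the first $l$ of them. Their main theorem states that if $c$ is fixed and $(n-k)/n\to\mu\in(0,1)$, then
\begin{equation}\label{e:CS}
\frac{S_{\lfloor nt\rfloor}-\E S_{\lfloor nt\rfloor}}{\sqrt n}\ \Rightarrow\ e^{-ct}B\big(\mu(e^{ct}-1-\mu ct)\big)
\end{equation}
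as processes, where $B$ is a standard Brownian motion. This describes a bounded number of rounds in a network of which a positive proportion is already infected. It does not cover a single source, a fanout that grows with $n$, or a complete run of the algorithm, and it gives no error bound. Our aim is to describe the fluctuations with no assumption on how $n$, $k$ and $c$ are related.

Section \ref{s:walk} splits each selection into single transmissions and derives the moment estimates that we need. Section \ref{s:dif} contains our replacement for \eqref{e:CS}. Theorem \ref{t:main} couples $S$ with the Gaussian process $G$ having the same mean and covariance, so that
\[
|S_l-G_l|\le C\log(2+\var S_l)+x\qquad\text{for all }l\ge0
\]
with probability at least $1-Cx^{-1/4}$. The constant $C$ is absolute. In the setting of \eqref{e:CS} this gives the rate $\log n/\sqrt n$, and Proposition \ref{p:sharp} shows that no coupling does better.

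Section \ref{s:rounds} treats the number $I_r$ of infected nodes after $r$ rounds. When $k$ is small a new effect appears. Transmissions begin to be wasted on infected nodes when about $\sqrt n$ nodes are infected, and the later rounds magnify a single such loss by a factor of up to order $\sqrt n$. The discreteness of these first losses therefore remains visible. Theorem \ref{t:rounds} accounts for it by approximating $(I_r)$ with a linear recursion driven by Poisson noise. Theorem \ref{t:BM} deduces that the relative deviation of $I_r$ follows a Brownian motion, whose clock runs while the number of infected nodes is between $\sqrt n$ and $n/2$. For fixed $c$ and $k=o(n)$, in rounds where the infected proportion is bounded away from $0$ and $1$, the resulting fluctuations are normal and of order
\[
\sqrt{n\log\min(\sqrt n,\,n/k)}.
\]
Subsection \ref{ss:ex} exhibits a limit that is not normal, and finds the joint limit of the critical hitting times that \cite{CS} leaves open. The proof of Theorem \ref{t:main} is in the appendix. The other proofs follow their statements.

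Three lines of earlier work are close to ours. The first is random allocation, since $n-k-S_l$ counts the empty cells among $n-k$ marked ones when particles are placed in groups of size $c$. Vatutin and Mikhailov \cite{VM} obtain normal and Poisson approximations with rates for the number of empty cells at a single time; see also \cite{BT}. Their representation by independent indicators is one of our tools. For $c=1$, Bolotnikov \cite{Bo} proves convergence to a Gaussian process, in separate time windows with $l/n\to0$ and $l/n\to\infty$.

The second is strong approximation, which goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}. Kurtz \cite{Ku} obtains an error $O(\log n)$ for continuous time density dependent chains with fixed rate functions on compact time intervals. Prodhomme \cite{Pr} treats long time intervals near a stable equilibrium. Kurtz's tail bound is stronger than ours. What Theorem \ref{t:main} adds is uniformity in all parameters, including unbounded jumps and degenerating variance, and an error governed by the current variance instead of by $n$. The latter feature is in the spirit of the weighted approximations of \cite{CCHM}. Our proof uses Sakhanenko's theorem \cite{Sa}. Passing to independent increments on a short window in order to apply such a theorem is a known device; see, for example, \cite{Sz}.

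The third concerns the total running time from a single source. For $c=1$ it was determined with increasing precision in \cite{FG,Pi,DPR}, and \cite{DK} treats a wide class of protocols. These works control $I_r$ by concentration estimates. For example, \cite[Lemma 2.1]{DPR} places $I_r$ within $n^{1-a/4}$ of a deterministic recursion, where $a<0.49$. Barbour and R\"ollin \cite{BR} prove a central limit theorem for a different, spatial gossip model. We know of no earlier limit law for the fluctuations of $I_r$ from a single source.

\section{The Random Walk, One Transmission at a Time}\label{s:walk}
Throughout, $n\ge3$, $1\le k\le n-1$ and $1\le c\le n-2$; for $c=n-1$ the first selection infects every node. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants unless we say otherwise. Put
\[
N\doteq n-1,\qquad q\doteq1-\frac cN,\qquad \delta\doteq\frac{c}{(N-1)(N-c)}.
\]
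Let each selecting node pick its peers one by one, and let $U_i$ be the number of susceptible nodes after $i$ transmissions. The next peer is uniform among $N_i\doteq N-(i\bmod c)\ge2$ candidates, which include all susceptible nodes. Thus $U_0=n-k$, $U_i\le N_i$, and $U$ is the Markov chain that decreases by one with probability $U_i/N_i$ and otherwise stays put. The walk of \cite{CS} is
\[
S_l=n-k-U_{cl}.
\]

Call a sum of independent Bernoulli variables a \emph{Bernoulli sum}. The next lemma is a form of the representation in \cite{VM}.

\begin{lemma}\label{l:bern}
For $s\le i$, the conditional law of $U_i$ given $U_s$ is that of a Bernoulli sum.
\end{lemma}
\begin{proof}
The dynamics give
\begin{equation}\label{e:fact}
\E\Big[\binom{U_{i+1}}{j}\Bigm|U_i\Big]=\Big(1-\frac j{N_i}\Big)\binom{U_i}{j}.
\end{equation}
Let $P_i(z)=\E[(1+z)^{U_i}\mid U_s]$ and $Q(z)=z^{N_i}P_i(1/z)$. By \eqref{e:fact}, $z^{N_i}P_{i+1}(1/z)=zQ'(z)/N_i$. Since $P_s$ has only real zeros, Rolle's theorem shows inductively that so does every $P_i$. A probability generating polynomial with only real zeros factors into Bernoulli generating functions.
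\end{proof}

\subsection{Means and variances}
The cases $j=1,2$ of \eqref{e:fact} give
\begin{align}
\gamma_l\doteq\E S_l&=(n-k)(1-q^l),\notag\\
V_l\doteq\var S_l&=(n-k)q^l\Big[1-q^l-(N-k)q^l\big(1-(1-\delta)^l\big)\Big].\label{e:V}
\end{align}
For the chain $U$ write $u_i\doteq\E U_i$, $W_i\doteq\var U_i$ and
\[
p_i\doteq\frac{u_i}{N_i}=u_i-u_{i+1}=\frac{u_0}{N}\,q^{\lfloor i/c\rfloor}.
\]
The variables $\varepsilon_i\doteq U_{i+1}-(1-1/N_i)U_i$ are martingale differences with
\[
v_i\doteq\E\varepsilon_i^2=\E\Big[\frac{U_i}{N_i}\Big(1-\frac{U_i}{N_i}\Big)\Big]=p_i(1-p_i)-\frac{W_i}{N_i^2},
\]
and for $s\le i$,
\begin{equation}\label{e:mart}
U_i-\frac{u_i}{u_s}U_s=\sum_{j=s}^{i-1}\frac{u_i}{u_{j+1}}\,\varepsilon_j .
\end{equation}
In particular $W_{i+1}=W_i-2W_i/N_i+p_i(1-p_i)$. Since $U_i$ is a Bernoulli sum bounded by $N_i$, we have $W_i\le N_ip_i(1-p_i)$. Therefore
\begin{equation}\label{e:key}
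\tfrac12p_i(1-p_i)\le\Big(1-\frac1{N_i}\Big)p_i(1-p_i)\le v_i\le p_i(1-p_i),
\end{equation}
\begin{equation}\label{e:key2}
W_i\le2N_iv_i,\qquad |W_{i+1}-W_i|\le2v_i .
\end{equation}
The next lemma says that little noise is produced while the variance is small.

\begin{lemma}\label{l:occ}
For $x\ge1$, $\sum_{i:\,W_i\le x}v_i\le Cx$.
\end{lemma}
\begin{proof}
By \eqref{e:mart}, $W_i=\sum_{j<i}(u_i/u_{j+1})^2v_j$. Let $b$ be the first index with $p_b\le1/2$, which is a multiple of $c$, and let $a=\max(b-c,0)$. For $i<a$ we have $u_i\ge u_a>N/2\ge u_0/2$, so $W_i\ge\frac14\sum_{j<i}v_j$. These indices contribute at most $4x+1$.

On each of the intervals $[a,b)$ and $[b,\infty)$, \eqref{e:key} gives $\alpha p_j/4\le v_j\le\alpha p_j$, with $\alpha=1-p_a$ and $\alpha=1$ respectively. If $i$ lies in one of them and $s$ is its left end, then
\[
W_i\ge\frac\alpha4u_i^2\sum_{j=s}^{i-1}\frac{u_j-u_{j+1}}{u_ju_{j+1}}
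=\frac\alpha4\,\frac{u_i(u_s-u_i)}{u_s}\ge\frac\alpha8\min(u_i,u_s-u_i).
\]
Hence $W_i\le x$ forces $\alpha u_i\le8x$ or $\alpha(u_s-u_i)\le8x$. The sum of $\alpha p_i=\alpha(u_i-u_{i+1})$ over such $i$ is at most $16x+1$.
\end{proof}

\section{Diffusion Approximation}\label{s:dif}
The process $q^{-l}(S_l-\gamma_l)$ is a martingale. The Gaussian process with the mean and covariance of $S$ can therefore be written as
\[
G_l\doteq\gamma_l+q^lB(q^{-2l}V_l),
\]
with $B$ a standard Brownian motion and $V_l$ given by \eqref{e:V}.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. For all $n\ge3$, $1\le k\le n-1$ and $1\le c\le n-2$, one can construct $S$ and $G$ on one probability space so that, for every $x>0$,
\[
\p\Big(|S_l-G_l|>C\log(2+V_l)+x\ \text{ for some }l\ge0\Big)\le Cx^{-1/4}.
\]
\end{theorem}

The proof is in the appendix. It cuts time into blocks, replaces the chain on each block by one with independent steps, and couples that chain with a Gaussian walk. To stop the errors of the blocks from adding up, each is cancelled during the next block by a drift inserted into the Gaussian process. Both modifications have small relative entropy, so they can be undone at a small cost in probability.

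If $c$ is fixed and $(n-k)/n\to\mu$, then \eqref{e:V} gives
\[
q^{-2\lfloor nt\rfloor}V_{\lfloor nt\rfloor}/n\to\mu(e^{ct}-1-\mu ct)
\]
locally uniformly. Since $V_l\le n$, Theorem \ref{t:main} contains \eqref{e:CS}. More generally, for arbitrary sequences $k_n$, $c_n$ and $A_n\to\infty$ it gives
\[
\sup_{l:\,V_l\ge A_n}\frac{|S_l-G_l|}{\sqrt{V_l}}\to0\quad\text{in probability}.
\]
Here $(G_l-\gamma_l)/\sqrt{V_l}$ is a stationary Ornstein--Uhlenbeck process read at the times $\log(q^{-2l}V_l)$. One such process thus approximates the standardized walk wherever its variance is large.

\subsection{Sharpness of the logarithm}
The following is the usual argument by long runs.

\begin{proposition}\label{p:sharp}
Let $c$ be fixed and $(n-k)/n\to\mu\in(0,1)$. There is $\epsilon>0$, depending on $c$ and $\mu$, such that under any couplings $\p(\max_{l\le n}|S_l-G_l|\ge\epsilon\log n)\to1$.
\end{proposition}
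\begin{proof}
We have $G_{l+1}-G_l=(c/N)(n-k-G_l)+g_l$, where the $g_l$ are independent centered normals. By \eqref{e:mart} and \eqref{e:key}, their variances are bounded below for $l\le n$. Thus $\p(g_l\le-c-2)\ge\eta$ for a constant $\eta\in(0,e^{-1})$. Take $j=\lfloor\log n/(2\log(1/\eta))\rfloor$, so that $\eta^j\ge n^{-1/2}$. With probability tending to one, $g_l\le-c-2$ throughout one of $\lfloor n/j\rfloor$ disjoint windows of length $j$. If $\max_{l\le n}|S_l-G_l|\le\log n$, the drift of $G$ is at most $c+1$, so $G$ falls by at least $j$ on that window. As $S$ never falls, the maximum is at least $j/2$.
\end{proof}

\section{Fluctuations of the Whole Push Algorithm}\label{s:rounds}
Let $I_0=k$ and let $I_r$ be the number of infected nodes after $r$ rounds. Put $\rho\doteq c+1$ and $\theta\doteq-\log q\ge c/N$. A round that starts with $x$ infected nodes consists of $x$ selections. By \eqref{e:V} with $k=l=x$, the number infected at its end has mean $F(x)$ and variance $\psi(x)$, where
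\begin{gather*}
F(x)\doteq n-(n-x)q^x,\qquad \psi(x)\doteq(n-x)q^xh(x),\\
h(x)\doteq1-q^x-(N-x)q^x\big(1-(1-\delta)^x\big).
\end{gather*}
Define the deterministic trajectory by $m_0\doteq k$ and $m_r\doteq F(m_{r-1})$, and let $x_r$ be an integer nearest to $m_r$. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson variables with means $\lambda_r\doteq\psi(x_{r-1})$, and set
\begin{equation}\label{e:Y}
\xi_r\doteq\lambda_r-\Pi_r,\qquad Y_0\doteq0,\qquad Y_r\doteq F'(m_{r-1})Y_{r-1}+\xi_r .
\end{equation}

\begin{theorem}\label{t:rounds}
For all $n\ge3$, $1\le k\le n-1$ and $1\le c\le n-2$ there is a coupling such that
\[
\E\sup_{r\ge0}\frac{|I_r-m_r-Y_r|}{m_r}\le Cn^{-2/3}.
\]
\end{theorem}

We first collect estimates for one round, and then prove the theorem.

\subsection{A single round}
On $[0,n]$ we have
\[
F'(x)=e^{-\theta x}(1+\theta(n-x)),\qquad F''(x)=-\theta e^{-\theta x}(2+\theta(n-x)).
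\]
So $F$ is increasing and concave, with $F(0)=0$, $F(1)=\rho$ and
\begin{equation}\label{e:Flow}
F(x)\ge n(1-e^{-\theta x})\ge\tfrac n2\min(1,\theta x).
\end{equation}
For $x,m\in[1,n]$ and $D=(x-m)/m$ we claim that
\begin{equation}\label{e:conc}
\begin{gathered}
mF'(m)\le F(m),\qquad|F(x)-F(m)|\le F(m)|D|,\\
|F(x)-F(m)-F'(m)(x-m)|\le CF(m)D^2.
\end{gathered}
\end{equation}
The first two bounds follow from concavity, and they imply the third if $|D|>1/2$. If $|D|\le1/2$, use Taylor's formula and $y^2|F''(y)|\le CF(y)$. This last inequality follows from $|F''|\le2\theta F'$ when $\theta y\le1$, and from \eqref{e:Flow} otherwise. Since $\theta\ge1/n$, we also have
\begin{equation}\label{e:geom}
\begin{aligned}
&F(x)\ge\tfrac{11}8x&&\text{for }x\le n/2,\\
&n-F(x)\le e^{-1/2}(n-x),\quad F'(x)\le1&&\text{for }x\ge n/2 .
\end{aligned}
\end{equation}
In particular $\lambda_r=0$ and $|Y_r|\le|Y_{r-1}|$ for all large $r$. The expectations in Theorems \ref{t:rounds} and \ref{t:BM} are therefore finite, and we may assume from now on that $n$ exceeds a large absolute constant.

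Write $d(X,X')$ for the minimum of $\E|X-X'|$ over all couplings, and $\tilde\Pi(a)$ for a Poisson variable of mean $a$ minus its mean. We use the mean central limit theorem in the form given in \cite{Go}: a sum of independent centered variables $X_j$ with total variance $v>0$ is within $d$-distance $v^{-1}\sum_j\E|X_j|^3$ of $N(0,v)$. Hence
\begin{equation}\label{e:BE}
d\big(Z-\E Z,\,N(0,\var Z)\big)\le1
\end{equation}
for every Bernoulli sum $Z$ and, by passing to the limit, for every Poisson variable $Z$. Adding an independent Poisson variable shows that
\begin{equation}\label{e:PP}
d\big(\tilde\Pi(a),\tilde\Pi(b)\big)\le\min\big(2|a-b|,\sqrt{|a-b|}\big).
\end{equation}

\begin{lemma}\label{l:round}
Let $x\in\{1,\dots,n\}$ and $\tau=cx/N$, and let $I'$ be the number infected after a round that starts with $x$ infected nodes.
\begin{enumerate}
\item[(a)] $\psi(x)\le CF(x)^2/n$. If $c\le N/2$, then also $y|\psi'(y)|\le CF(y)^2/n$ for all real $y\in[1,n]$.
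\item[(b)] Both $\rho x-F(x)$ and $\psi(x)$ equal $(\rho^2-1)x(x-1)/(2N)+O(n\tau^3)$.
\item[(c)] $d\big(F(x)-I',\,\tilde\Pi(\psi(x))\big)\le C\min(1,F(x)^3/n^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $c>N/2$, then $F(x)\ge n/2$ and $\psi(x)\le n$, which suffices. Otherwise put $\beta=-\log(1-\delta)$. From $c/(N-c)=e^\theta-1$ and $1/N\le\theta\le\log2$ we get $N\beta=\theta+O(\theta^2)$. Now
\[
h(y)=1-e^{-\theta y}-(N-y)e^{-\theta y}(1-e^{-\beta y})
\]
satisfies $h(0)=0$ and $h'(0)=\theta-N\beta=O(\theta^2)$. Differentiating twice gives $|h''(y)|\le C\theta^2(1+\theta y)e^{-\theta y}\le C\theta^2$ on $[0,n]$. So $|h(y)|+y|h'(y)|\le C\theta^2y^2$ for $y\ge1$, and
\[
|\psi(y)|+y|\psi'(y)|\le Cn(\theta y)^2(1+\theta y)e^{-\theta y}\le Cn\min(1,\theta y)^2 .
\]
Now apply \eqref{e:Flow}.

(b) For $\tau>1/2$ every term is $O(n\tau^3)$. For $\tau\le1/2$ put $p=c/N$. Using $x/N\le\tau$, we have
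\begin{align*}
1-q^x&=\tau-\tbinom x2p^2+O(\tau^3),\\
(N-x)\big(1-(1-\delta)^x\big)&=\tau\Big(1+p-\frac{x-1}N\Big)+O(\tau^3).
\end{align*}
The first expansion gives the claim for $\rho x-F(x)=cx-(n-x)(1-q^x)$. The two together give $h(x)=\binom x2p^2+px(x-1)/N+O(\tau^3)$, and $\psi(x)=Nh(x)(1+O(\tau))$.

(c) By Lemma \ref{l:bern}, $n-I'$ is a Bernoulli sum, so \eqref{e:BE} bounds the distance by $2$. This suffices if $\rho x>n$, because then $F(x)\ge n/4$. If $\rho x\le n$, then $n-I'\ge n-\rho x\ge0$, so at least $n-\rho x$ of its summands are identically one. Removing them shows that $Z=\rho x-I'$ is a Bernoulli sum, say with parameters $a_j$. By (b) and \eqref{e:Flow},
\[
\sum_ja_j^2=\E Z-\var Z\le Cn\tau^3\le CF(x)^3/n^2 .
\]
A Bernoulli and a Poisson variable of mean $a$ are at distance $2(e^{-a}-1+a)\le a^2$. Hence $d(Z-\E Z,\tilde\Pi(\E Z))\le\sum_j a_j^2$, and \eqref{e:PP} completes the proof.
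\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rounds}]
Put $D_r=(I_r-m_r)/m_r$ and $\eta_{r+1}=I_{r+1}-F(I_r)$. Let $R_1$ be the first $r$ with $m_r>n/2$, and let $R=R_1+\lceil4\log n\rceil$. By \eqref{e:geom}, $R\le C\log n$ and $n-m_R<1/2$. By \eqref{e:conc} and Lemma \ref{l:round}(a),
\[
\E D_{r+1}^2\le\E D_r^2+\frac Cn(1+\E D_r^2).
\]
As $D_0=0$, it follows that
\begin{equation}\label{e:D}
\E D_r^2\le C(\log n)/n,\qquad r\le R.
\end{equation}

Given the past, couple $\eta_{r+1}$ and $\xi_{r+1}$ optimally for $d$. The conditional law of $\xi_{r+1}$ does not depend on the past, so the $\xi_r$ are independent, as required. With $M=m_{r+1}$, we claim that
\begin{equation}\label{e:cost}
\frac{\E[\,|\eta_{r+1}-\xi_{r+1}|\mid\text{past}]}{M}
\le C\Big[\min\Big(\frac1M,\frac{M^2}{n^2}\Big)+\sqrt{\frac{|D_r|}n}+D_r^2\Big].
\end{equation}
Note that $|x_r-m_r|\le|I_r-m_r|$, because $I_r$ is an integer. If $|D_r|>1/4$, the numerator is at most
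\[
\sqrt{\psi(I_r)}+\sqrt{\psi(x_r)}\le CM(1+|D_r|)/\sqrt n\le CMD_r^2.
\]
If $|D_r|\le1/4$, then Lemma \ref{l:round}(c) and \eqref{e:PP} bound it by
\[
C\min(1,M^3/n^2)+|\psi(I_r)-\psi(x_r)|^{1/2}.
\]
For $c\le N/2$ the last term is at most $CM\sqrt{|D_r|/n}$, by Lemma \ref{l:round}(a). For $c>N/2$ it vanishes if $r=0$. If $r\ge1$, then $I_r,x_r\ge c+1$, so it is at most $(n2^{-n/2})^{1/2}\le C$. Since $M\ge n/2$, it is then absorbed in the first term. This proves \eqref{e:cost}.

Let $\Delta_r=|I_r-m_r-Y_r|/m_r$. By \eqref{e:Y} and \eqref{e:conc},
\[
\Delta_{r+1}\le\Delta_r+CD_r^2+|\eta_{r+1}-\xi_{r+1}|/m_{r+1}.
\]
The geometric growth in \eqref{e:geom} gives $\sum_{r\le R}\min(1/m_r,m_r^2/n^2)\le Cn^{-2/3}$. By \eqref{e:D}, the remaining terms have expectations summing to $O(n^{-3/4}\log^{5/4}n)$. Thus $\E\max_{r\le R}\Delta_r\le Cn^{-2/3}$.

For $r\ge R$ we have $x_r=n$, so $\xi_{r+1}=0$ and $|Y_r|\le|Y_R|$. Also $|I_r-m_r|\le n-I_R+1$. Hence $\Delta_r\le\Delta_R+4(n-I_R+1)/n$. Once $n/4$ nodes are infected, each round multiplies the expected number of susceptible nodes by at most $e^{-1/4}$. So by \eqref{e:D},
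\[
\E(n-I_R)\le n\,\p(I_{R_1}<n/4)+ne^{-(R-R_1)/4}\le C\log n .\qedhere
\]
\end{proof}

\subsection{A Brownian motion on the time scale of rounds}
Define
\[
\chi_r\doteq k\prod_{i<r}F'(m_i),\qquad\sigma^2\doteq\frac{1-\rho^{-2}}{2n},
\]
and let $K_r$ be the number of indices $i\le r$ in the set
\[
J\doteq\{i\ge1:\sqrt n\le m_i\le n/2\}.
\]

\begin{theorem}\label{t:BM}
For all $n,k,c$ as in Theorem \ref{t:rounds}, there is a coupling with a standard Brownian motion $B$ such that
\[
\E\sup_{r\ge0}\frac{|I_r-m_r-\sigma\chi_rB(K_r)|}{m_r}\le\frac C{\sqrt n}.
\]
\end{theorem}
\begin{proof}
We have $xF'(x)\le F(x)\le x(1+\theta(n-x))=xe^{\theta x}F'(x)$. Multiplying these along the trajectory shows that $\chi_r/m_r$ is nonincreasing and that
\begin{equation}\label{e:chi}
\frac{n-m_r}{n-k}\le\frac{\chi_r}{m_r}\le1 .
\end{equation}
Moreover $F'(x)\ge\rho(1-F(x)/n)$ because $\theta n\ge c$, and $F(x)\le\rho x$ for $x\ge1$ by concavity. So
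\begin{equation}\label{e:growth}
\rho m_{i-1}(1-m_i/n)\le m_i\le\rho m_{i-1}.
\end{equation}
For $i\in J$, these bounds and Lemma \ref{l:round}(b) give
\begin{equation}\label{e:lam}
|\sqrt{\lambda_i}-\sigma\chi_i|\le\frac{Cm_i}{\sqrt n}\Big(\frac1{m_{i-1}}+\frac{m_i}n\Big).
\end{equation}

By \eqref{e:BE} there are independent standard normals $Z_i$, $i\in J$, with $\E|\xi_i-\sqrt{\lambda_i}Z_i|\le1$. Take them as the successive unit increments of $B$. We have $Y_r=\sum_{i\le r}(\chi_r/\chi_i)\xi_i$, and $\chi_r/(m_r\chi_i)\le1/m_i$ for $i\le r$. Therefore
\[
\sup_r\frac{|Y_r-\sigma\chi_rB(K_r)|}{m_r}\le\sum_{i\in J}\frac{|\xi_i-\sigma\chi_iZ_i|}{m_i}+\sum_{i\notin J}\frac{|\xi_i|}{m_i}.
\]
The first sum has expectation $O(n^{-1/2})$, by \eqref{e:lam} and \eqref{e:geom}. In the second, use $\E|\xi_i|\le2\lambda_i\le Cm_i^2/n$ when $m_i<\sqrt n$, and $\E|\xi_i|\le\sqrt{\lambda_i}\le\sqrt{2(n-m_{i-1})}$ when $m_i>n/2$. By \eqref{e:geom}, both parts are dominated by geometric series with sums $O(n^{-1/2})$. Theorem \ref{t:rounds} now gives the result.
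\end{proof}

\begin{corollary}\label{c:clt}
Let $k$, $c$ and $r$ depend on $n$. Suppose that
\[
\kappa_n\doteq\log_\rho\min(\sqrt n,\,n/k)\to\infty
\]
and that $m_r/n$ stays in a compact subset of $(0,1)$. Then $\chi_r$ is of order $n$, and
\[
\frac{I_r-m_r}{\sigma\chi_r\sqrt{\kappa_n}}\Rightarrow N(0,1).
\]
\end{corollary}
\begin{proof}
The order of $\chi_r$ follows from \eqref{e:chi}. By \eqref{e:growth} and \eqref{e:geom}, $m_i\le k\rho^i$ for all $i$, and $m_i\ge k\rho^i/C$ while $m_i\le n/2$. Hence $|J|=\kappa_n+O(1)$. By \eqref{e:geom}, $|J|-K_r$ is bounded. Apply Theorem \ref{t:BM}.
\end{proof}

For fixed $c$ and every $k\le\sqrt n$, the squared normalization is
\[
\frac{1-(c+1)^{-2}}{4\log(c+1)}\Big(\frac{\chi_r}n\Big)^2\,n\log n .
\]
Additional sources therefore reduce the logarithmic factor only when there are more than $\sqrt n$ of them.

\subsection{Two further limits}\label{ss:ex}
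Theorem \ref{t:rounds} also identifies the limit when $\kappa_n$ stays bounded. Here are two cases.

First let $k=1$ and $c\sim(tn)^{1/4}$, with $t>0$ fixed. Then $m_i\sim\rho^i$ for $i\le3$, $\theta m_3\to t$ and $m_4/n\to1-e^{-t}$. Also $F'(m_2)\sim\rho$ and $F'(m_3)\sim\rho e^{-t}$. Lemma \ref{l:round}(b) and the formula for $\psi$ give
\[
\lambda_1=0,\qquad\lambda_2\to\frac t2,\qquad\lambda_3\sim\frac{\rho^6}{2n}\to\infty,\qquad\frac{\lambda_4}n\to e^{-t}-(1+t)e^{-2t}.
\]
Since $Y_4=\xi_4+F'(m_3)\xi_3+F'(m_3)F'(m_2)\xi_2$, Theorem \ref{t:rounds} yields
\[
\frac{I_4-m_4}{\sqrt n}\Rightarrow Z+\sqrt t\,e^{-t}\Big(\frac t2-\Pi\Big).
\]
Here $\Pi$ is Poisson with mean $t/2$, and $Z$ is an independent centered normal variable with variance $e^{-t}-(1+t-t^2/2)e^{-2t}$. This limit has a nonzero third cumulant. Consequently no Gaussian process can achieve an error $o(n^{-1/2})$ in Theorem \ref{t:BM} uniformly in the parameters.

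Next let $c$ be fixed and $k=(1-\mu)n+o(\sqrt n)$, with $\mu\in(0,1)$. Put $f(x)=1-(1-x)e^{-cx}$, $\varphi_0=1-\mu$ and $\varphi_{r+1}=f(\varphi_r)$. For each fixed $r$ we have $m_r=n\varphi_r+o(\sqrt n)$ and
\[
\lambda_{r+1}/n\to s_r\doteq(1-\varphi_{r+1})\big(1-e^{-c\varphi_r}-c\varphi_r(1-\varphi_{r+1})\big)>0.
\]
By Theorem \ref{t:rounds}, the finite dimensional distributions of $((I_r-n\varphi_r)/\sqrt n)_r$ converge to those of the sequence defined by $X_0=0$ and $X_{r+1}=f'(\varphi_r)X_r+\sqrt{s_r}Z_r$, where the $Z_r$ are independent standard normals. Let $\nu^n_\alpha$ be the first round with $I_r\ge\alpha n$. Since $(\varphi_r)$ is strictly increasing, we obtain, in the same sense,
\[
(\nu^n_{\varphi_r})_{r\ge1}\Rightarrow\big(r+1_{\{X_r<0\}}\big)_{r\ge1}.
\]
This is the joint limit asked for after Theorem 4 of \cite{CS}.

\section{Conclusion}
When time is counted in selections, the push algorithm is Gaussian up to the logarithm of its current variance, whatever the fanout and the initial state. When time is counted in rounds, early noise is magnified. This can produce an extra logarithm in the scale of the fluctuations, or a Poisson component in their law.

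We do not claim that the exponents $1/4$ in Theorem \ref{t:main} and $2/3$ in Theorem \ref{t:rounds} are optimal. Whether Theorem \ref{t:main} holds with an exponential tail remains open. Theorem \ref{t:rounds} measures errors relative to the number of infected nodes, so it does not resolve the last few susceptible ones. For $c=k=1$, that final phase is analyzed in \cite{DPR}.

\appendix
\section{Proof of Theorem \ref{t:main}}
We use the following case of Sakhanenko's theorem \cite{Sa}. There is an absolute $a_0>0$ such that any independent centered variables $X_1,\dots,X_m$ with $|X_j|\le1$ can be coupled with independent centered normals $\zeta_j$ of the same variances so that
\begin{equation}\label{e:Sa}
\E\exp\Big(a_0\max_{i\le m}\Big|\sum_{j\le i}(X_j-\zeta_j)\Big|\Big)\le2+\sum_j\var X_j .
\end{equation}

Let $H$ be the Gaussian chain
\begin{equation}\label{e:H}
H_{i+1}=(1-1/N_i)H_i+g_i,\qquad g_i\sim N(0,v_i)\text{ independent}.
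\end{equation}
If $H_0=u_0$, then $H$ has the mean and covariance of $U$, so $(n-k-H_{cl})_l$ has the law of $G$. Since $V_l=W_{cl}$, it suffices to couple $U$ and $H$. We begin with an interval on which $W_i$ changes by a bounded factor.

\begin{lemma}\label{l:stage}
There are absolute constants $w_0,C_1,C$ with the following property. Suppose that $w\doteq W_s\ge w_0$ and $w/8\le\sum_{s\le j<t}v_j\le w/4$. Let $x$ be a possible value of $U_s$ with $|x-u_s|\le w^{2/3}/2$, and let $|z|\le\log^2w$. Then the chains started from $U_s=x$ and $H_s=x-z$ can be coupled so that, outside an event of probability $Cw^{-1/7}$,
\[
\max_{s\le i\le t}|U_i-H_i|\le|z|+2C_1\log w,\qquad|U_t-H_t|\le C_1\log w .
\]
\end{lemma}
\begin{proof}
Expectations in this proof refer to the chain started from $U_s=x$. The numbers $u_i,p_i,v_i,W_i$ keep their unconditional meaning.

\emph{Step 1: moment bounds.}
By \eqref{e:key2}, $W_i\ge w/2$ on $[s,t]$. Hence
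\begin{equation}\label{e:Ni}
\frac1{N_i}\le\frac{4v_i}w,\qquad\sum_{s\le i<t}\frac1{N_i^2v_i}\le\frac4w .
\end{equation}
Together with \eqref{e:key}, this shows that for large $w_0$,
\begin{equation}\label{e:P}
|P-p_i|\le\frac{w^{2/3}}{N_i}\quad\Longrightarrow\quad 0<P<1\ \text{ and }\ P(1-P)=v_i\big(1+O(w^{-1/3})\big).
\end{equation}
We have $|\E U_i-u_i|\le w^{2/3}/2$, so \eqref{e:P} applies to $P=\E U_i/N_i$. Jensen's inequality then gives $\E\varepsilon_i^2\le2v_i$. By \eqref{e:mart}, $\var U_i\le w$. By Lemma \ref{l:bern}, $\E(U_i-\E U_i)^4\le3w^2+w$. Let $\pi_i$ denote the projection onto $[u_i-w^{2/3},u_i+w^{2/3}]$. The fourth moment bound gives
\begin{equation}\label{e:clip}
\p(U_i\ne\pi_iU_i)\le Cw^{-2/3},\qquad\E(U_i-\pi_iU_i)^2\le Cw^{2/3}.
\end{equation}

\emph{Step 2: two auxiliary processes.}
Cut $[s,t)$ into blocks $[a,b)$ for which $L\doteq\sum_{a\le j<b}v_j$ lies in $[w^{2/3},3w^{2/3}]$. There are at most $w^{1/3}$ blocks. Starting from $\hat U_s=x$ and $\hat H_s=x-z$, we construct $\hat U$ and $\hat H$ block by block.

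Given the earlier blocks, let $\hat U$ decrease by one at the steps $j\in[a,b)$ independently, with probabilities
\[
P_j\doteq\frac{u_j}{u_a}\,\frac{\pi_a\hat U_a}{N_j}.
\]
These satisfy the hypothesis of \eqref{e:P}. Couple the centered increments $X_j=\hat U_{j+1}-\hat U_j+P_j$ with normals $\zeta_j$ as in \eqref{e:Sa}, and put
\[
g_j\doteq\zeta_j\sqrt{\frac{v_j}{P_j(1-P_j)}},\qquad e_i\doteq\sum_{j=a}^{i-1}(X_j-g_j),\qquad e^*\doteq\max_{a\le i\le b}|e_i| .
\]
Given the earlier blocks, the $g_j$ are independent $N(0,v_j)$. The differences $g_j-\zeta_j$ are independent centered normals whose total variance is $O(Lw^{-2/3})=O(1)$, by \eqref{e:P}. So \eqref{e:Sa}, Doob's inequality and the Cauchy--Schwarz inequality give $\E\exp(a_0e^*/2)\le Cw$. With $C_1=4/a_0$ it follows that
\begin{equation}\label{e:e}
\p(e^*>C_1\log w)\le C/w,\qquad\E(e^*)^2\le C\log^2w .
\end{equation}
Let $e^-$ be the final value of $e$ in the preceding block, with $e^-=z$ for the first block. Put $y=(u_b/u_a)e^-$, and define
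\[
\hat H_i\doteq\frac{u_i}{u_a}\hat H_a+\sum_{j=a}^{i-1}\Big(g_j+\frac{yv_j}L\Big),\qquad a\le i\le b .
\]

Suppose that $\hat U_a=\pi_a\hat U_a$ at the start of every block. Then $\hat U_i=(u_i/u_a)\hat U_a+\sum_{a\le j<i}X_j$, and induction over the blocks gives
\begin{equation}\label{e:diff}
\hat U_i-\hat H_i=e_i+e^-\Big(\frac{u_i}{u_a}-\frac{u_b}{u_a}\sum_{j=a}^{i-1}\frac{v_j}L\Big),\qquad a\le i\le b .
\end{equation}
The factor multiplying $e^-$ lies in $[0,1]$. It vanishes at $i=b$, which is what carries the induction to the next block.

\emph{Step 3: relative entropy.}
Write $\mathcal D(\cdot\|\cdot)$ for the relative entropy between laws of paths on $[s,t]$. The relative entropy of Bernoulli$(P')$ with respect to Bernoulli$(P)$ is at most $(P'-P)^2/(P(1-P))$. The chain rule and \eqref{e:P} therefore give
\[
\mathcal D(U\|\hat U)\le C\sum_{[a,b)}\ \sum_{a\le i<b}\frac{\E\big(U_i-(u_i/u_a)\pi_aU_a\big)^2}{N_i^2v_i}.
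\]
Each numerator is at most $Cw^{2/3}$, by \eqref{e:mart} and \eqref{e:clip}. So \eqref{e:Ni} gives $\mathcal D(U\|\hat U)\le Cw^{-1/3}$.

Given the earlier blocks and $g_a,\dots,g_{i-1}$, the variable $\hat H_{i+1}$ is normal with variance $v_i$ and mean $(1-1/N_i)\hat H_i+d_i$, where
\[
d_i=\frac1{N_i}\sum_{j=a}^{i-1}\Big(g_j+\frac{yv_j}L\Big)+\frac{yv_i}L .
\]
This conditioning determines $\hat H_s,\dots,\hat H_i$. By \eqref{e:e} and the bound on $z$, we have $\E y^2\le C\log^4w$. The chain rule, convexity of relative entropy and \eqref{e:Ni} now give
\[
\mathcal D(\hat H\|H)\le\sum_i\frac{\E d_i^2}{2v_i}
\le C\sum_i\Big(\frac{w^{2/3}}{N_i^2v_i}+\frac{v_i\log^4w}{w^{4/3}}\Big)\le Cw^{-1/3}\log^4w .
\]

\emph{Step 4: return to the true chains.}
Glue maximal couplings of $(U,\hat U)$ and of $(\hat H,H)$ to the pair $(\hat U,\hat H)$. By Pinsker's inequality, $U=\hat U$ and $H=\hat H$ outside an event of probability $Cw^{-1/6}\log^2w\le Cw^{-1/7}$. By \eqref{e:clip} and \eqref{e:e}, outside a further event of probability $Cw^{-1/3}$, every block has $U_a=\pi_aU_a$ and $e^*\le C_1\log w$. Then \eqref{e:diff} gives both assertions.
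\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Cut the time axis into deterministic \emph{stages} $[s,t)$, beginning with $s=0$. Given $s$, put $w=\max(W_s,w_0)$ and let $t$ be the first index with $\sum_{s\le j<t}v_j\ge w/8$, or $t=\infty$ if there is none. This sum is at most $w/4$, so $|W_i-W_s|\le w/2$ for $s\le i\le t$, by \eqref{e:key2}. Since $\sum_jv_j\le u_0$, there are finitely many stages. Since $W_i\le u_i\to0$, a stage with $W_s\ge w_0$ is finite. By Lemma \ref{l:occ},
\begin{equation}\label{e:count}
\text{for each $j$, at most $C$ stages have }2^j\le w<2^{j+1}.
\end{equation}

We construct $U$ and $H$ stage by stage from $U_0=H_0=u_0$. At the start of each stage we keep a decomposition
\[
U_s-H_s=y+z,\qquad|z|\le C_1\log(2w),
\]
with $y=z=0$ initially. Enlarge $w_0$ so that $C_1\log(2w)\le\log^2w$ for $w\ge w_0$.

If $W_s\ge w_0$ and $|U_s-u_s|\le w^{2/3}/2$, apply Lemma \ref{l:stage}, conditionally on the past, to $U_i$ and $H_i+(u_i/u_s)y$. The latter process obeys \eqref{e:H} and starts from $U_s-z$. In all other cases, run the two chains independently through the stage. Each chain has its correct conditional law given the joint past, so $U$ and $H$ have the correct laws.

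Call a stage a \emph{success} if the lemma was applied and its two bounds hold, and a \emph{failure} otherwise. On a success,
\[
|U_i-H_i|\le|y|+3C_1\log(4W_i),\qquad s\le i\le t .
\]
We then take $(u_t/u_s)y$ as the next $y$. The next $z$ has absolute value at most $C_1\log w\le C_1\log(2W_t)$, as required.

On a failure, $|U_i-H_i|\le|y|+C_1\log(2w)+\Omega$ for $s\le i\le t$, where
\[
\Omega\doteq\sup_{s\le i\le t}\Big|U_i-\frac{u_i}{u_s}U_s\Big|+\sup_{s\le i\le t}\Big|H_i-\frac{u_i}{u_s}H_s\Big| .
\]
We then take $U_t-H_t$ as the next $y$ and $0$ as the next $z$. By induction over the stages, for all $i$,
\[
|U_i-H_i|\le C\log(2+W_i)+T,\qquad T\doteq\sum_{\text{failures}}\big(\Omega+C_1\log(2w)\big).
\]

It remains to bound the tail of $T$. The weights in \eqref{e:mart} increase with $j$ and are at most one, and $H$ satisfies the same identity with $g_j$ in place of $\varepsilon_j$. Summation by parts and Doob's inequality give $\E\Omega^2\le Cw$ for every stage.

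Let $A\ge w_0$. By Chebyshev's inequality and Lemma \ref{l:stage}, a stage with $w>A$ fails with probability at most $4w^{-1/3}+Cw^{-1/7}$. By \eqref{e:count}, the probability that any such stage fails is at most $CA^{-1/7}$. Again by \eqref{e:count}, the sum of $\Omega+C_1\log(2w)$ over all stages with $w\le A$ has $L^2$ norm at most $C\sqrt A$. Therefore
\[
\p(T>x)\le CA^{-1/7}+CA/x^2 .
\]
The coupling does not depend on $A$, so we may take $A=x^{7/4}$. This proves the theorem when $x^{7/4}\ge w_0$. Smaller $x$ are covered by enlarging $C$.
\end{proof}

\end{document}
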